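\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Rl}{R^{\mathrm{loc}}}
\newcommand{\Rg}{R^{\mathrm{gen}}}

\begin{document}

\title{Signal attenuation sets a sharp threshold for decentralized optimal multiuser detection over planar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The detector that minimizes the bit error rate in a wireless network needs the signals of all antennas and sums over exponentially many symbol vectors. Recent work on radar networks used signal attenuation to replace global information by local information in multi-agent reinforcement learning. In this paper, we determine when attenuation does the same for optimal detection. We consider binary signaling over planar fading networks whose mean power gains decay at least as fast as $d^{-\alpha}$, and we show that the threshold is $\alpha=3$. For $\alpha>3$, a linear-time detector with a cooperation radius independent of the network size comes within any $\varepsilon>0$ of the minimum error rate, at every load and signal-to-noise ratio. For $\alpha<3$ and any given radius, there are networks in which the optimal detector errs on at most an $\varepsilon$ fraction of the bits, while every detector of that radius errs on at least a $1/2-\varepsilon$ fraction. For all $\alpha>2$, local detection nearly matches a centralized detector that loses an arbitrarily small fraction of its antennas.
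\end{abstract}

\section{Introduction} \label{sec:introduction}

Multiuser detection recovers the symbols of many simultaneous transmitters from superposed, noisy signals. The detector of minimum bit error rate (BER) has long been known \cite{verdu86}, but it is centralized and its direct evaluation takes exponential time. Maximum likelihood detection is NP-hard in the worst case \cite{verdu89}, even for a fixed short-range interference pattern in two dimensions \cite{ordentlich}. For random symbols and noise, most of the theory concerns channels without geometry. There the optimal performance is known \cite{tanaka, reeves, barbier20}. Message passing attains it in some ranges of load and signal-to-noise ratio (SNR) and falls well short in others, unless the channel is specially designed \cite{donoho}. For planar networks, near-optimal message passing has been observed in simulations \cite{shental}. The closest guarantee that we know is due to El Alaoui and Montanari \cite{elalaoui}, who show that local algorithms are nearly optimal on amenable graphs, given pairwise observations along edges and a small fraction of the hidden labels. A wireless receiver hears every transmitter and is given none of the data symbols. To our knowledge, it has remained open whether the minimum BER of a planar network can be approached locally, or in polynomial time.

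Signal attenuation is a natural reason to expect that it can. Suttle, Sharma, and Sadler \cite{suttle} recently used it to decentralize reinforcement learning for power allocation in radar networks. Their idea is to compare the network with a truncated one in which distant transmitters are silent, and to bound the difference by the path loss law. Their objective depends on interference only through its power. An optimal detector instead decodes interference and cancels it. Decoding one user helps to decode the next, so weak signals can have effects far beyond their physical range.

In this paper, we apply the truncation of \cite{suttle} to the information that crosses the boundary of a region, and we determine when such cascades matter. Writing $\alpha$ for the path loss exponent, our contributions are as follows: (i) for $\alpha>2$, we show that local detection nearly matches a centralized detector that loses a small fraction of its antennas (Theorem \ref{thm:margin}); (ii) for $\alpha>3$, we show that it nearly matches the centralized optimum itself, with no side information and no exceptional SNR (Theorem \ref{thm:main}); (iii) for $\alpha<3$, we show that the gap to the optimum can be as large as possible (Theorem \ref{thm:converse}); (iv) we give a linear-time algorithm that attains the positive results (Theorem \ref{thm:alg}). The case $\alpha=3$ of (ii) remains open.

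Several of our tools come from elsewhere. The power crossing a planar cut changes its scaling at $\alpha=3$, as is familiar from capacity scaling laws \cite{ozgur}. Chain rule arguments related to (i) appear in \cite{elalaoui, rebeschini}. Result (ii) is an information-theoretic form of the Imry--Ma and Aizenman--Wehr argument that disorder rounds phase transitions in two dimensions \cite{imry, aizenman}. The same exponent is critical for the long-range random field Ising model \cite{aizenman, ding}. Result (iii) combines a hierarchy in the style of Dyson \cite{dyson}, an all-or-nothing transition like that of \cite{reevesxu}, the overlap concentration argument of \cite{barbier19}, and a quantitative use of the convexity idea of Chen, Mourrat, and Xia \cite{chen}.

\section{Problem Formulation} \label{sec:formulation}

In this section, we describe the network and then define the error rates to be compared.

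\subsection{Network model}

The network has $n$ users, indexed by $u$, and finitely many receive antennas, indexed by $v$ or $w$. Each lies in one of the cells $\{0,\ldots,N-1\}^2$, and $d_{vu}$ is the sup-norm distance between the cells of $v$ and $u$. User $u$ sends a uniform symbol $X_u\in\{-1,1\}$, and antenna $v$ receives
\begin{equation}
Y_v=\sum_u H_{vu}X_u+W_v ,
\end{equation}
where $W_v\sim\mc N(0,1)$ and $H_{vu}\sim\mc N(\mu_{vu},g_{vu})$. All symbols, gains, and noises are independent. The mean $\mu_{vu}$ is a line-of-sight component and $g_{vu}\ge0$ is the fading power. Transmit powers, and hence the SNR, are absorbed into the gains. The gains are known to the receivers, so the observation at antenna $v$ is $O_v=(H_v,Y_v)$, where $H_v$ is row $v$ of $H$. Logarithms are natural, and $\varphi$ is the standard normal density.

\subsection{Centralized and decentralized detection}

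Given information $\mc H$, the least error probability for $X_u$ is
\begin{equation}
e_u(\mc H)=\tfrac12\big(1-\E\,|\E[X_u\mid\mc H]|\big). \label{eq:ber}
\end{equation}
The BER of a detector is its error probability averaged over the users. The centralized optimum is $P^\star=n^{-1}\sum_u e_u(H,Y)$. We write $P^\star_\eta\ge P^\star$ for the optimum when each $O_v$ is erased independently with probability $\eta$.

A detector has \emph{radius} $\kappa$ if its decision for $u$ depends only on $H$ and on the signals $Y_v$ with $d_{vu}\le\kappa$. Our lower bounds allow it to use all of $H$. Our algorithm uses only nearby entries.

For $L$ a power of two, partition the cells into \emph{boxes} using the $L\times L$ grid with a corner at the origin. These partitions are nested. Let $A_L(u)$ and $A_L(v)$ be the boxes containing $u$ and $v$, and let $O_A=(O_v)_{v\in A}$. Optimal detection within boxes has radius at most $L$ and BER
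\begin{equation}
P_L=\frac1n\sum_u e_u\big(O_{A_L(u)}\big).
\end{equation}

\section{Fast attenuation enables local detection} \label{sec:positive}

In this section, we first explain the obstacle to decentralization and introduce a way to measure it. We then prove the two positive results.

\subsection{Global Dependence of the Optimal Detector}

The posterior probability of $x\in\{-1,1\}^n$ is proportional to $\prod_v\varphi(Y_v-H_v\cdot x)$. Every factor can affect the marginal of $X_u$, even when the corresponding gain $H_{vu}$ is zero. We measure the value of distant information by how much it helps to predict the observation at one antenna.

Let $\Phi_v(x)$ be the function $(h,y)\mapsto\varphi(y-h\cdot x)$. We regard it as an element of $L^2(\mathrm{law}(H_v)\otimes dy)$, where it has norm less than one. Say that $\mc H$ \emph{omits} $v$ if $(H_v,W_v)$ is independent of $(X,\mc H)$. In that case $p_v[\mc H]=\E[\Phi_v(X)\mid\mc H]$ is the conditional density of $O_v$. Define the prediction risk
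\begin{equation}
R_v(\mc H)=\E\norm{\Phi_v(X)-p_v[\mc H]}^2\in[0,1].
\end{equation}
If $\mc H\subseteq\mc H'$ both omit $v$, then
\begin{align}
R_v(\mc H)-R_v(\mc H')&=\E\norm{p_v[\mc H']-p_v[\mc H]}^2 \label{eq:pyth}\\
&\le 2\,I(O_v;\mc H'\mid\mc H). \label{eq:hell}
\end{align}
Here \eqref{eq:hell} holds because densities bounded by $1/2$ satisfy $(p-p')^2\le2(\sqrt p-\sqrt{p'})^2$, and $\int(\sqrt p-\sqrt{p'})^2$ is at most the relative entropy.

\subsection{Attenuation and Local Detection}

We use three assumptions, with constants $D,G\ge1$. Assumption \ref{as:density} bounds the density of the network and allows many more users than antennas. Assumption \ref{as:atten} is an upper bound on the gains, and confines line-of-sight paths to neighboring cells. Assumption \ref{as:cover} says that every user is heard by a nearby antenna.

\begin{assumption}[Bounded Density] \label{as:density}
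Each cell contains between $1$ and $D$ users, and at most $D$ antennas.
\end{assumption}
\begin{assumption}[Attenuation] \label{as:atten}
For all $u,v$, we have $\mu_{vu}^2+g_{vu}\le G(1+d_{vu})^{-\alpha}$, and $\mu_{vu}=0$ if $d_{vu}>1$.
\end{assumption}
\begin{assumption}[Coverage] \label{as:cover}
The cell of each user $u$ contains an antenna $v(u)$ with $g_{v(u)u}\ge1/G$.
\end{assumption}

For the rest of this section these assumptions hold with $\alpha>2$, and $C$ denotes constants depending only on $\alpha,D,G$. In particular, $\E(H_v\cdot x)^2\le C$ for all $v$ and $x$. For a box $A$, let $\mc Z_A$ consist of all symbols and all observations outside $A$. Our first lemma is the truncation step.

\begin{lemma} \label{lem:cut}
Summing over the boxes of side $L$,
\begin{equation}
\frac1n\sum_A I(O_A;\mc Z_A)\le\frac CL\sum_{j=1}^L j^{2-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
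If $L\ge N$, the left side is zero. Otherwise there are at most $4n/L^2$ boxes. Fix one. Consider the truncated law in which each $Y_v$ is formed only from the users on the same side of the boundary of $A$ as $v$. Under this law, $O_A$ and $\mc Z_A$ are independent. Mutual information is at most the relative entropy to any product law. Conditioning on $(X,H)$ therefore gives
\begin{equation*}
I(O_A;\mc Z_A)\le\tfrac12\sum(\mu_{vu}^2+g_{vu}),
\end{equation*}
where the sum is over the pairs separated by the boundary. At most $4L$ cells of $A$ are at distance $j$ from the exterior of its grid square, and each contributes at most $Cj^{2-\alpha}$.
\end{proof}

The next lemma converts prediction risk into error probability.

\begin{lemma} \label{lem:ber}
Let $v=v(u)$, let $\mc H\subseteq\mc H'$ omit $v$, and put $\Delta=R_v(\mc H)-R_v(\mc H')$. Then
\begin{equation}
e_u(\mc H,O_v)\le e_u(\mc H',O_v)+C\Delta^{1/8}.
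\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be the difference of the posterior laws of $X$ given $\mc H'$ and given $\mc H$. Put
\begin{equation*}
p=\sum_x\nu(x)\Phi_v(x),\qquad k=\sum_x\nu(x)x_u\Phi_v(x).
\end{equation*}
Then $\E\norm p^2=\Delta$. By \eqref{eq:ber}, $1-2e_u(\mc H,O_v)$ is the expected $L^1$ norm of $\E[X_u\Phi_v(X)\mid\mc H]$, and likewise for $\mc H'$. It thus suffices to bound $\E\norm k_1$.

The Fourier transforms in $y$ have the form
\begin{align*}
\hat p(h,\omega)&=c_+e^{i\omega h_u}+c_-e^{-i\omega h_u},\\
\hat k(h,\omega)&=c_+e^{i\omega h_u}-c_-e^{-i\omega h_u},
\end{align*}
where $c_\pm$ do not depend on $h_u$. The average of $|\hat p|^2$ over $h_u$ is at least $(1-e^{-2g_{vu}\omega^2})(|c_+|^2+|c_-|^2)$, while $|\hat k|^2\le2(|c_+|^2+|c_-|^2)$. Fix $0<\tau\le1$. We use these bounds and Assumption \ref{as:cover} for $|\omega|\ge\tau$, and $|\hat k|\le2$ otherwise. Plancherel's theorem gives $\E\norm k^2\le C(\tau+\Delta/\tau^2)$. Optimizing $\tau$ yields $\E\norm k^2\le C\Delta^{1/3}$.

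Finally, apply the Cauchy--Schwarz inequality on $|y|\le\rho$. On $|y|>\rho$, apply Chebyshev's inequality for each $x$. This gives $\E\norm k_1\le C(\rho^{1/2}\Delta^{1/6}+\rho^{-2})$. Optimizing $\rho$ yields $C\Delta^{2/15}\le C\Delta^{1/8}$.
\end{proof}

We now degrade the data slightly. Fix $\eta\in(0,1]$ and laws $q_w$. Independently for each antenna, let $O'_w=O_w$ with probability $1-\eta$, and otherwise let $O'_w$ be a fresh sample from $q_w$. Order the antennas of a box $A$. For $v\in A$, define
\begin{equation*}
\mc E_v=\big((O_w)_{w\in A,\,w<v},\ (O'_w)_{w\in A,\,w\ne v}\big).
\end{equation*}

\begin{lemma} \label{lem:chain}
For every box $A$,
\begin{equation}
\sum_{v\in A}\big[R_v(\mc E_v)-R_v(\mc E_v,\mc Z_A)\big]\le\frac2\eta\,I(O_A;\mc Z_A).
\end{equation}
\end{lemma}
\begin{proof}
Each $O'_v$ is produced from $O_v$ using independent randomness. The chain rule therefore gives
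\begin{align*}
I(O_A;\mc Z_A)&\ge I(O_A;\mc Z_A\mid O'_A)\\
&=\sum_{v\in A}I(O_v;\mc Z_A\mid\mc E_v,O'_v)\\
&=\sum_{v\in A}\big[I(O_v;\mc Z_A|\mc E_v)-I(O'_v;\mc Z_A|\mc E_v)\big].
\end{align*}
By joint convexity of relative entropy, $I(O'_v;\mc Z_A|\mc E_v)\le(1-\eta)I(O_v;\mc Z_A|\mc E_v)$. The claim follows from \eqref{eq:hell}.
\end{proof}

\begin{theorem} \label{thm:margin}
Let Assumptions \ref{as:density}--\ref{as:cover} hold with $\alpha>2$, and put $\beta=\min\{\alpha-2,1/2\}$. For all $L$ and $\eta\in(0,1]$,
\begin{equation}
P_L\le P^\star_\eta+C(\eta L^\beta)^{-1/8}.
\end{equation}
\end{theorem}
\begin{proof}
Let each $q_w$ be the point mass at an erasure symbol. Fix $u$, and put $v=v(u)$ and $A=A_L(u)$. The data $(\mc E_v,O_v)$ can be simulated from $O_A$. The erased data of the whole network can be simulated from $(\mc E_v,\mc Z_A,O_v)$. By Lemma \ref{lem:ber} and Jensen's inequality,
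\begin{equation*}
P_L\le P^\star_\eta+C\Big(\frac1n\sum_u\Delta_{v(u)}\Big)^{1/8},
\end{equation*}
where $\Delta_v=R_v(\mc E_v)-R_v(\mc E_v,\mc Z_A)$. Each antenna equals $v(u)$ for at most $D$ users, so Lemmas \ref{lem:cut} and \ref{lem:chain} bound the average by $C/(\eta L^\beta)$.
\end{proof}

Theorem \ref{thm:margin} does not compare $P_L$ with $P^\star$, since losing a few antennas might change the optimum abruptly. When $\alpha>3$, however, Lemmas \ref{lem:cut} and \ref{lem:chain} remain useful for $\eta$ of order $1/L$. A box has order $L^2$ antennas, so a perturbation of this size can be hidden in its random fluctuations. This leads to the main result of the section.

\begin{theorem} \label{thm:main}
For all $\alpha>3$, $D$, $G$, and $\varepsilon>0$, there is an $L$ such that every network satisfying Assumptions \ref{as:density}--\ref{as:cover} has
\begin{equation}
P_L\le P^\star+\varepsilon.
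\end{equation}
\end{theorem}
\begin{proof}
For $A=A_L(v)$, let $\mc L^L_v=(O_w)_{w\in A,\,w\ne v}$ be the local data, and let $\mc G^L_v=(\mc L^L_v,\mc Z_A)$ be the genie-aided data. Thus $\mc G_v^L$ consists of all observations except $O_v$ and all symbols outside $A$. Define
\begin{equation*}
\Rl(L)=\frac1n\sum_vR_v(\mc L^L_v),\quad \Rg(L)=\frac1n\sum_vR_v(\mc G^L_v).
\end{equation*}
Both lie in $[0,D]$. As $L$ grows, $\Rl$ is nonincreasing and $\Rg$ is nondecreasing. Lemma \ref{lem:ber} and Jensen's inequality give
\begin{equation}
P_L\le P^\star+C\big(\Rl(L)-\Rg(L)\big)^{1/8}. \label{eq:goal}
\end{equation}
Fix $K\ge1$ and powers of two $\ell<L$ with $L\ge K$. Put $\eta=K/L$.

\textbf{Part (i): a hidden perturbation.} By Assumption \ref{as:atten}, there are constants $d_0$ and $\theta\in(0,1]$ such that $\sum_{u:d_{wu}>d_0}g_{wu}\le1/8$ and $\theta\sum_ug_{wu}\le1/8$ for all $w$. Under $q_w$, draw $h$ like $H_w$, but with the variances multiplied by $\theta$ when $d_{wu}\le d_0$. Draw $y\sim\mc N(0,1)$ independently.

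The law of this $h$ has density at most $C$ with respect to that of $H_w$. Also, $h\cdot x$ is Gaussian with bounded mean and variance at most $1/4$. Let $q_{w,x}$ be the law of $O_w$ given $X=x$. Since $\int\varphi(y)^2/\varphi(y-s)\,dy=e^{s^2}$,
\begin{equation*}
\int\frac{dq_w}{dq_{w,x}}\,dq_w\le C\int e^{(h\cdot x)^2}dq_w\le C.
\end{equation*}
Fix a box $A$ of side $L$. Let $\mathbb P$ be the law of $(X,O)$, and let $\mathbb P'$ be the law after $O_A$ is replaced by $O'_A$. The antennas are independent given $X$, so
\begin{equation}
\E\,(d\mathbb P'/d\mathbb P)^2\le(1+C\eta^2)^{DL^2}\le e^{CK^2}. \label{eq:chi}
\end{equation}

\textbf{Part (ii): small boxes are insensitive.} Fix $v\in A$. Write $p^\ell_v=p_v[\mc G_v^\ell]$ and $p^L_v=p_v[\mc G_v^L]$, regarded as fixed functions of $(X,O)$. By Bayes' rule, $p^\ell_v$ is a weighted average of $\Phi_v(x)$ over the at most $2^{D\ell^2}$ vectors $x$ that agree with $X$ outside $A_\ell(v)$. The weights are proportional to $\exp\sum_{w\ne v}\Lambda(x;O_w)$, where
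\begin{equation*}
\Lambda(x;h,y)=(y-h\cdot X)\xi-\xi^2/2,\qquad\xi=h\cdot(x-X).
\end{equation*}
Condition on $X$. Under either $q_w$ or $q_{w,X}$, we have $\E(y-h\cdot X)^2\le C$ and $\E\xi^2\le C_\ell(1+d_{wv})^{-3}$, where $C_\ell$ may also depend on $\ell$. Hence $\E|\Lambda|\le C_\ell(1+d_{wv})^{-3/2}$.

Let $\Xi$ be the sum of $|\Lambda(x;O_w)|+|\Lambda(x;O'_w)|$ over these $x$ and over the resampled antennas $w\in A$. Then $\E\Xi\le C_\ell\,\eta L^{1/2}$. Resampling multiplies each normalized weight by at least $e^{-2\Xi}$, so it moves $p^\ell_v$ by at most $4\Xi$ in norm. Writing $\E'$ for expectation under $\mathbb P'$, we obtain
\begin{equation}
\E'\norm{\Phi_v(X)-p^\ell_v}^2\le R_v(\mc G^\ell_v)+C_\ell KL^{-1/2}. \label{eq:small}
\end{equation}

\textbf{Part (iii): comparison of two scales.} When evaluated on the degraded data, $p^L_v$ is a function of $(\mc E_v,\mc Z_A)$. Therefore
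\begin{align*}
R_v(\mc E_v,\mc Z_A)&\le\E'\norm{\Phi_v(X)-p^L_v}^2\\
&\le\E'\norm{\Phi_v(X)-p^\ell_v}^2+4\,\E'\norm{p^L_v-p^\ell_v}.
\end{align*}
By \eqref{eq:chi}, the Cauchy--Schwarz inequality, and \eqref{eq:pyth},
\begin{equation*}
\E'\norm{p^L_v-p^\ell_v}\le e^{CK^2}\big(R_v(\mc G^L_v)-R_v(\mc G^\ell_v)\big)^{1/2}.
\end{equation*}
We also have $R_v(\mc L^L_v)\le R_v(\mc E_v)$, since $\mc E_v$ can be simulated from $\mc L^L_v$. For $\alpha>3$, the bound in Lemma \ref{lem:cut} is at most $C/L$. Summing over all antennas and using Lemma \ref{lem:chain} and \eqref{eq:small} gives
\begin{align}
\Rl(L)-\Rg(\ell)&\le C/K+C_\ell KL^{-1/2}\nonumber\\
&\hspace{-8mm}+Ce^{CK^2}\big(\Rg(L)-\Rg(\ell)\big)^{1/2}. \label{eq:two}
\end{align}

\textbf{Part (iv): choice of scales.} Fix $\delta>0$. Choose $K$ with $C/K\le\delta$, and then an integer $k$ with $Ce^{CK^2}\sqrt{D/k}\le\delta$. Choose powers of two $K\le\ell_0<\cdots<\ell_k$ with $C_{\ell_j}K\ell_{j+1}^{-1/2}\le\delta$. None of these choices depends on the network. In any given network, some $j<k$ has $\Rg(\ell_{j+1})-\Rg(\ell_j)\le D/k$. By monotonicity and \eqref{eq:two},
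\begin{equation*}
\Rl(\ell_k)-\Rg(\ell_k)\le\Rl(\ell_{j+1})-\Rg(\ell_j)\le3\delta.
\end{equation*}
Taking $L=\ell_k$ and $\delta$ small in \eqref{eq:goal} completes the proof.
\end{proof}

Theorem \ref{thm:main} does not require interference to be weak. The constants $D$ and $G$, and hence the load and the SNR, are arbitrary and affect only the radius.

\section{Slow attenuation prevents local detection} \label{sec:negative}

In this section, we construct networks with $\alpha<3$ whose optimal BER falls from nearly $1/2$ to nearly $0$ over an arbitrarily short range of SNR. No detector of fixed radius can follow such a drop. We start from one dense cell with a steep transition, and then show that weak interference at successive scales keeps sharpening it.

\subsection{Measuring a Transition}

Fix $r>0$ with $1/r$ an integer. A \emph{core} has $n$ users, $m=rn$ antennas, and independent centered Gaussian gains $H$. For parameters $a,b\ge0$, we observe
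\begin{equation}
Y=HX+(1+a)^{-1/2}W,\qquad U=\sqrt{rb}\,X+W_0. \label{eq:core}
\end{equation}
Here and below, $W,W_0,W_1,\ldots$ are independent standard Gaussian arrays. The vector $U$ corresponds to one extra line-of-sight antenna per user. Put
\begin{equation*}
J(a,b)=\frac2m\,I(X;Y,U\mid H).
\end{equation*}

We use two published facts. Suppose that random vectors $S_i$, taking finitely many values, are observed as $\sqrt{s_i}S_i+W_i$. Then the derivative of the mutual information in $s_i$ is half the minimum mean-square error of $S_i$ \cite{guo}, and the mutual information is jointly concave in $(s_i)$ \cite{payaro}. In particular, $J$ is concave, $0\le\partial_aJ\le1/(1+a)$, and
\begin{equation}
\partial_bJ=1-\frac1n\sum_u\E\big(\E[X_u\mid H,Y,U]^2\big). \label{eq:mmse}
\end{equation}

For an axis-parallel square $B$ of parameters, let $V(J,B)$ be the covariance of $\partial_aJ$ and $\partial_bJ$ at a uniform point of $B$. A large value on a small square indicates an abrupt transition.

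Suppose that $J$ and $J'$ are concave, have partial derivatives in $[0,1]$, and differ by at most $\zeta$ on a square $B$ of side $\delta$. Integration by parts gives $\int(\partial_aJ-\partial_aJ')^2da\le4\zeta$ on each horizontal segment of $B$, and likewise in $b$. Hence
\begin{equation}
|V(J,B)-V(J',B)|\le2\sqrt{\zeta/\delta}. \label{eq:stable}
\end{equation}

\begin{lemma} \label{lem:base}
Put $c=(2/r)\log2$ and $\gamma=e^{c-1}/2$. Let $J$ belong to the core whose variances all equal $\gamma/n$, and let
\begin{equation*}
J^*(a,b)=\min\{c,\ \log(\gamma(1+a))+b\}.
\end{equation*}
Then $\lim_{r\to0}\limsup_{n\to\infty}\sup_{[1/2,3/2]^2}|J-J^*|=0$.
\end{lemma}
\begin{proof}
The entropy of $X$ gives $J\le c$, and the Gaussian capacity bound gives $J\le\log(1+\gamma(1+a))+b$. Since $\gamma\to\infty$ as $r\to0$, this proves the upper bound.

For the lower bound, fix $a$, put $\rho=\gamma(1+a)$, and take $b=c-\log\rho\in[1/2,3/2]$. The partial derivatives of $J$ lie in $[0,1]$, so it suffices to show that $\limsup_n(c-J(a,b))=O(r^{1/4})$ at each such point. We have
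\begin{equation}
c-J(a,b)=\frac2m\,\E\log\sum_x\Lambda(x)\Lambda'(x), \label{eq:equiv}
\end{equation}
where $\Lambda(x)$ and $\Lambda'(x)$ are the likelihood ratios of $x$ to $X$ based on $Y$ and on $U$, respectively.

Rescale $Y$ and $H$ so that the noise has unit variance. Put $q=X\cdot x/n$ and $s=\rho(1-q^2)$. Given $X$ and $HX$, the vector $Hx$ has law $\mc N(qHX,sI)$. Thus $\E[\Lambda(x)\mid X,HX,W]$ equals
\begin{equation*}
(1+s)^{-m/2}\exp\Big(\frac{\norm W^2}2-\frac{\norm{W+(1-q)HX}^2}{2(1+s)}\Big).
\end{equation*}
By the law of large numbers, with probability tending to one this is $\exp(\frac m2(f(q)+o(1)))$ uniformly in $q$, where
\begin{equation*}
f(q)=-\log(1+s)+\frac{2\rho q(1-q)}{1+s}.
\end{equation*}
Since $2\rho q(1-q)\le s$, we have $f\le0$. For $|q|<1$, we also have $f(q)\le b-c-\log(1-q^2)+2|q|$. We split the sum in \eqref{eq:equiv} into three parts and bound their conditional expectations.

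\textbf{Case 1:} $|q|\le r^{1/4}$. Condition also on $U$, and put $\lambda=rb$. With probability tending to one,
\begin{align*}
\sum_x\Lambda'(x)&\le2^n\exp\big(\lambda\norm U^2/2-\sqrt\lambda\,U\cdot X\big)\\
&=\exp\big(\tfrac m2(c-b+b\lambda+o(1))\big).
\end{align*}
This part therefore contributes $\exp(O(r^{1/4})m)$.

\textbf{Case 2:} $|q|>r^{1/4}$ and $1-q^2\ge r^2$. We use $\E[\Lambda'(x)|X]=1$. At most $\exp(\frac m2(c-q^2/r))$ vectors have overlap $q$, and
\begin{equation*}
c-q^2/r+f(q)\le4+2\log(1/r)-r^{-1/2}<0
\end{equation*}
for small $r$. This part tends to zero.

\textbf{Case 3:} $1-q^2<r^2$. These vectors lie within Hamming distance $r^2n$ of $X$ or $-X$, so there are $\exp(O(r\log(1/r))m)$ of them. Since $f\le0$ and $\E[\Lambda'(x)|X]=1$, each contributes at most $e^{o(m)}$.

By Markov's inequality, the logarithm in \eqref{eq:equiv} is $O(r^{1/4})m$ with probability tending to one. It equals minus the log posterior probability of $X$, so it exceeds $n\log2+z$ with probability at most $e^{-z}$. Its expectation is therefore $O(r^{1/4})m+o(n)$.
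\end{proof}

\subsection{Weak Interference Sharpens a Transition}

The next lemma moves a transition from a square of side $\delta$ to a smaller square of side $\delta'$. By the corner of a square we mean its lower left corner.

\begin{lemma} \label{lem:step}
Consider a core with function $J$ and $\sum_ug_{vu}\le\Gamma$ for all $v$. Let $0<\delta'\le\delta\le T\le1/10$, and let $B$ have side $\delta$ and corner $(a_1,b_1)\in[3/4,5/4]^2$. There are $\sigma\in(0,T]$ and a square $B'$ of side $\delta'$, whose corner is within $T$ of $(a_1,b_1)$ in each coordinate, with the following property. After $\sigma/n$ is added to every variance, the new function $J^+$ satisfies
\begin{equation*}
V(J^+\!,B')\ge V(J,B)-\frac{2\delta}T-C_0\frac{T^{3/4}}{\sqrt{\delta'}}-\frac{C_1}{(n\delta'^2)^{1/6}}.
\end{equation*}
Here $C_0$ is absolute, and $C_1$ depends only on $r$ and $\Gamma$.
\end{lemma}
\begin{proof}
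\textbf{Part (i): an auxiliary model.} Put $a_0=a_1-T$ and $\tau_0=1/(1+a_0)$. Let $Z\sim\mc N(0,\tau_0I)$ be independent noise. For $t\ge0$ and $a\ge a_0$, observe $H$, $U$, $Y^0=HX+Z$, and
\begin{equation*}
Y^1=\sqrt{a-a_0}\,Z+W_1,\qquad M=\sqrt{t/n}\,ZX^\top+W_2.
\end{equation*}
Let $J(t,a,b)$ be $2/m$ times the mutual information between $X$ and these observations. The pair $(Y^0,Y^1)$ amounts to two looks at $HX$ with independent noises and total SNR $1+a$. Hence $J(0,a,b)=J(a,b)$.

Given $(H,Y^0)$, we have $Z=z(X)$, where $z(x)=Y^0-Hx$. The two facts quoted above thus apply conditionally. Let $x$ be a sample from the posterior, and put $q_X=X\cdot x/n$ and $q_Z=Z\cdot z(x)/m$. Then $F=\tau_0(t+a)+b-J(t,a,b)$ is convex, with continuous gradient
\begin{equation}
\nabla F=\big(\E[q_Zq_X],\ \E q_Z,\ \E q_X\big)\in[0,1]^3. \label{eq:grad}
\end{equation}
We will use that $X$ and posterior samples are exchangeable given the observations.

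\textbf{Part (ii): concentration.} Let $t\le T$, and take a square of side $\delta''\in\{\delta,\delta'\}$ in $[a_0,a_0+2T]\times[1/2,3/2]$. We claim that on this square
\begin{equation}
\operatorname{avg}|\partial_tF-\partial_aF\,\partial_bF|\le\tfrac12C_1(n\delta'^2)^{-1/6}. \label{eq:conc}
\end{equation}
In this part, $C$ depends only on $r$ and $\Gamma$. We may assume $n\delta'^2\ge1$. Since $\E q_Z^2\le\E\norm Z^4/m^2\le3$, it suffices to show that, for fixed $t$ and $a$, the average of $\Var q_X$ over $b$ is at most $C(n\delta''^2)^{-1/3}$.

Put $\lambda=rb$, $S_1(x)=\sqrt{a-a_0}\,z(x)$, and $S_2(x)=\sqrt{t/n}\,z(x)x^\top$. The posterior is proportional to $e^{E(x)}$, where
\begin{align*}
E(x)={}&-\frac{\norm{z(x)}^2}{2\tau_0}+Y^1\cdot S_1(x)-\frac{\norm{S_1(x)}^2}2\\
&+M\cdot S_2(x)-\frac{\norm{S_2(x)}^2}2+(\lambda X+\sqrt\lambda W_0)\cdot x .
\end{align*}
Write $\psi(\lambda)=\log\sum_xe^{E(x)}$, and let $\langle\cdot\rangle$ denote posterior averages.

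We first show that $\Var\psi\le Cn$. The law of $\psi$ given $X$ does not depend on $X$, by sign symmetry. Let $\Psi(x)$ be the gradient of $E(x)$ in $z(x)$ with $Y^1$ and $M$ held fixed. It is a function of $x$ and the observations, and
\begin{equation*}
\Psi(X)=-Z/\tau_0+\sqrt{a-a_0}\,W_1+\sqrt{t/n}\,W_2X.
\end{equation*}
By exchangeability, $\E\langle\norm{\Psi}^2\rangle$ and $\E\langle\norm z^2\rangle$ are at most $Cm$. Now $z(x)=Z+H(X-x)$. The derivative of $\psi$ in the standardized gain $H_{vu}/\sqrt{g_{vu}}$ is thus $\sqrt{g_{vu}}\langle\Psi_v(x)(X_u-x_u)\rangle$. Its gradient in $Z$ is $\langle\Psi+(a-a_0+tq_X)z\rangle$. Its gradients in $W_0,W_1,W_2$ are $\sqrt\lambda\langle x\rangle$, $\langle S_1\rangle$, $\langle S_2\rangle$. The expected squares sum to at most $Cn$, so the Gaussian Poincar\'e inequality gives $\Var\psi\le Cn$.

Next put $Q=X\cdot x$ and $K=\partial_\lambda E(x)=Q+W_0\cdot x/(2\sqrt\lambda)$. Let $x'$ be a second posterior sample. Gaussian integration by parts in $W_0$ gives
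\begin{equation*}
\Cov(Q,K)=\Var Q-\tfrac12\Cov(Q,x\cdot x')\ge\tfrac12\Var Q,
\end{equation*}
because $x\cdot x'$ has the law of $Q$. Hence
\begin{equation}
\tfrac14\Var Q\le\Var K=\E\big[\langle K^2\rangle-\langle K\rangle^2\big]+\Var\psi'. \label{eq:varQ}
\end{equation}
Let $\chi=\psi-\sqrt\lambda\norm{W_0}_1$ and $\bar\chi=\E\chi$. Differentiation gives $\chi''\ge\langle K^2\rangle-\langle K\rangle^2$ and $|\bar\chi'|\le Cn$. The first term on the right of \eqref{eq:varQ} thus has average at most $Cn/\delta''$. Moreover, $\Var\chi\le Cn$ and $\Var\psi'\le2\Var\chi'+Cn$. For $0<h\le r/10$, convexity gives
\begin{align*}
|\chi'(\lambda)-\bar\chi'(\lambda)|\le{}&\frac1h\sum_{j=-1}^1|(\chi-\bar\chi)(\lambda+jh)|\\
&+\bar\chi'(\lambda+h)-\bar\chi'(\lambda-h).
\end{align*}
The last difference lies in $[0,Cn]$ and has average at most $Cnh/\delta''$. So $\Var\chi'$ has average at most $C(n/h^2+n^2h/\delta'')$. Taking $h=r(\delta''/n)^{1/3}$ bounds the average of \eqref{eq:varQ} by $Cn^2(n\delta''^2)^{-1/3}$. This proves \eqref{eq:conc}.

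\textbf{Part (iii): following the transition.} Let $(p_0,p_1,p_2)$ be the average of $\nabla F$ over $\{0\}\times B$. For $s\in[0,T]$, let $B_s$ have side $\delta'$ and corner $(a_1-s,\,b_1-Tp_1)$. Let $(p'_0,p'_1,p'_2)$ be the average of $\nabla F$ over $\{T\}\times B_s$. Since $p_2'$ is continuous in $s$ and lies in $[0,1]$, we can choose $s$ with $s=Tp'_2$.

Convexity gives $(\nabla F(y')-\nabla F(y))\cdot(y'-y)\ge0$ for $y\in\{0\}\times B$ and $y'\in\{T\}\times B_s$. Here $y'-y$ equals $T(1,-p'_2,-p_1)$, up to an error of at most $\delta$ in each of the last two coordinates. Averaging yields
\begin{equation*}
(p'_0-p_0)-p'_2(p'_1-p_1)-p_1(p'_2-p_2)\ge-2\delta/T,
\end{equation*}
that is, $p'_0-p'_1p'_2\ge p_0-p_1p_2-2\delta/T$. Applying \eqref{eq:conc} on both squares,
\begin{equation}
V(J(T,\cdot,\cdot),B_s)\ge V(J,B)-\frac{2\delta}T-\frac{C_1}{(n\delta'^2)^{1/6}}. \label{eq:follow}
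\end{equation}

\textbf{Part (iv): realization by interference.} Put $\sigma=T\tau_0^2$ and $B'=B_s+(T,0)$. By \eqref{eq:stable} and \eqref{eq:follow}, it remains to show that
\begin{equation}
J^+(a+T,b)=J(T,a,b)+O(T^{3/2})\quad\text{on }B_s. \label{eq:real}
\end{equation}
All implied constants in this part are absolute. Put $\tau=1/(1+a)$, so that $0\le\tau_0-\tau=O(T)$. Define $a^+$ by $1/(1+a^+)=\tau-\sigma$. Then $a^+=a+T+O(T^2)$, so we may replace $a+T$ by $a^+$ in \eqref{eq:real}.

Write the new gains as $H+H'$, where $H'$ has independent $\mc N(0,\sigma/n)$ entries. Revealing both summands does not change the mutual information. At parameter $a^+$, the signal is $Y=HX+Z'$ with $Z'=H'X+\sqrt{\tau-\sigma}\,W$. This $Z'$ has law $\mc N(0,\tau I)$ and is independent of $(X,H)$. With $\mc D=(H,Y,U)$ and $M_1=\sqrt{n/\sigma}\,H'$, the chain rule gives
\begin{equation*}
J^+(a^+,b)=J(a,b)+\tfrac2mI(X;M_1\mid\mc D).
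\end{equation*}
Given $(X,\mc D)$, the matrix $M_1$ is Gaussian with mean $\sqrt{T/n}\,(\tau_0/\tau)Z'X^\top$. Its rows are independent with covariance $I-\sigma XX^\top/(\tau n)$. Let $M_2$ have the same mean and identity covariance.

In the auxiliary model, write $Z=\hat Z+Z'$ with $\hat Z=\E[Z|Y^1]$, and put $Y=Y^0-\hat Z$. Then $(X,\mc D)$ has the same law as above, and $\hat Z\sim\mc N(0,(\tau_0-\tau)I)$ is independent of it. We adjoin such a $\hat Z$ to $\mc D$ in both models. With $M_3=\sqrt{T/n}\,(Z'+\hat Z)X^\top+W_2$,
\begin{equation*}
J(T,a,b)=J(a,b)+\tfrac2mI(X;M_3\mid\mc D).
\end{equation*}

Write $I_j=I(X;M_j|\mc D)$. For $k\in\{2,3\}$, let $\iota_k(x,M)$ be the logarithm of the ratio of the posterior probability of $x$ given $\mc D$ and $M_k=M$ to that given $\mc D$ alone. Let $\mathrm{KL}_{jk}$ be the expected relative entropy of $M_j$ with respect to $M_k$, given $(X,\mc D)$. Nonnegativity of relative entropy gives
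\begin{equation}
\E\,\iota_k(X,M_j)\le I_j\le\E\,\iota_k(X,M_j)+\mathrm{KL}_{jk}. \label{eq:mismatch}
\end{equation}
The function $\iota_k(X,\cdot)$ is concave. Its gradient at $M_k$ is the error of the posterior estimate of the mean of $M_k$, which has second moment $O(Tm)$.

For $(j,k)=(1,2),(2,3),(3,2)$, we have $\mathrm{KL}_{jk}=O(T^2m)$, and there is a coupling with $\E\norm{M_j-M_k}^2=O(T^2m)$. For the first pair, multiply the noise component along $X$ in each row of $M_2$ by $\sqrt{1-\sigma/\tau}$. For the other two, use the same noise, since the means differ by $O(T^2m)$ in mean square. The tangent bound for $\iota_k$ at $M_k$ and \eqref{eq:mismatch} now give $I_j\le I_k+O(T^{3/2}m)$ for all three pairs.

Finally, given $(X,\mc D)$, we can obtain $M_2$ by adding independent centered Gaussian noise to $M_1$. By \eqref{eq:mismatch} and Jensen's inequality, $I_1\ge\E\,\iota_2(X,M_1)\ge I_2$. Thus $|I_1-I_3|=O(T^{3/2}m)$, which proves \eqref{eq:real}.
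\end{proof}

Iterating Lemma \ref{lem:step} gives the main result of this section.

\begin{theorem} \label{thm:converse}
For all $0<\alpha<3$ and $\varepsilon>0$, there are $D$ and $G$ with the following property. For every $\kappa$, some network satisfying Assumptions \ref{as:density}--\ref{as:cover} has $P^\star\le\varepsilon$, while every detector of radius $\kappa$ has BER at least $1/2-\varepsilon$.
\end{theorem}
\begin{proof}
Assumption \ref{as:atten} weakens as $\alpha$ decreases, so we may take $2<\alpha<3$. Choose $\theta\in(0,1/2)$ with $(\alpha-2)(1+\theta)<1$, and fix a small $\zeta>0$. Put
\begin{equation*}
T_k=T_02^{-(\alpha-2)k},\quad\delta_k=T_k^{1+\theta},\quad n_k=4^kn_0.
\end{equation*}

\textbf{Part (i): the hierarchy.} The level-$0$ core is that of Lemma \ref{lem:base}, with $n_0$ users, placed in one cell. Let $B_0$ have side $\delta_0$ and center $(1,1)$. To form level $k$, arrange four independent copies of level $k-1$ in a square. This leaves the function $J$ unchanged. Then apply Lemma \ref{lem:step} with $(T,\delta,\delta')=(T_k,\delta_{k-1},\delta_k)$. Call the resulting function and square $J_k$ and $B_k$.

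We choose $T_0$ first. For small $T_0$, we have $\delta_{k-1}\le T_k\le1/10$ and $\sum_k(T_k+\delta_k)\le\zeta$, so every $B_k$ lies in $[1-\zeta,1+\zeta]^2$. We can also ensure that
\begin{equation*}
\sum_{k\ge1}\Big(\frac{2\delta_{k-1}}{T_k}+C_0\frac{T_k^{3/4}}{\sqrt{\delta_k}}\Big)\le\zeta .
\end{equation*}
The gradient of $J^*$ is $(1/(1+a),1)$ below the curve $b=1-\log((1+a)/2)$ and zero above it. This curve passes through $(1,1)$ and does not depend on $r$. Hence $V(J^*,B_0)\ge1/8-\zeta$ for small $T_0$.

Next we choose $r$. By Lemma \ref{lem:base} and \eqref{eq:stable}, a small $r$ gives $V(J_0,B_0)\ge1/8-2\zeta$ for all large $n_0$ divisible by $1/r$. The variances at every level have row sums at most $\Gamma=\gamma+1$, so $C_1$ is now fixed.

Last we choose $n_0$. The sequence $n_k\delta_k^2$ grows geometrically, and this is where $\alpha<3$ is needed. A large $n_0$ thus gives $\sum_kC_1(n_k\delta_k^2)^{-1/6}\le\zeta$. Altogether,
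\begin{equation}
V(J_k,B_k)\ge1/8-4\zeta\qquad\text{for all }k. \label{eq:persist}
\end{equation}

\textbf{Part (ii): the assumptions.} For $(a,b)\in B_k$, multiplying $Y$ in \eqref{eq:core} by $\sqrt{1+a}$ gives a network of Section \ref{sec:formulation} with $N=2^k$. Each cell has $n_0$ users and $(1+r)n_0$ antennas. Within a cell, the core variances lie between $\gamma/n_0$ and $3\Gamma$, and the line-of-sight powers are at most $2$. Cells at distance $d\ge1$ share a level-$j$ square only if $2^j\ge1+d$. The variance between them is therefore at most
\begin{equation*}
3\sum_{j:\,2^j\ge1+d}\frac{T_j}{n_j}\le4(1+d)^{-\alpha}.
\end{equation*}
So Assumptions \ref{as:density}--\ref{as:cover} hold with $D$ and $G$ independent of $k$.

\textbf{Part (iii): the error rates.} A covariance is at most one quarter of the product of the two ranges, and $0\le\partial_aJ_k\le1/(2-\zeta)$ on $B_k$. By \eqref{eq:persist}, $\partial_bJ_k$ therefore varies by at least $1-33\zeta$ on $B_k$. By \eqref{eq:mmse}, it lies in $[0,1]$ and is nonincreasing in $a$ and $b$. It is thus at least $1-33\zeta$ at the lower left corner, and at most $33\zeta$ at the upper right corner. By \eqref{eq:ber}, $P^\star\ge(1-\sqrt{33\zeta})/2$ at the first, and $P^\star\le33\zeta/2$ at the second.

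Take the network at the upper right corner, and any detector of radius $\kappa$ for it. Given $(X,H)$, each decision uses at most $D(2\kappa+1)^2$ independent Gaussian coordinates of \eqref{eq:core}. Between the two corners, their means and variances change by $O(\delta_k)$, and the variances are at least $1/3$. Their joint law therefore changes by $o(1)$ in total variation as $k\to\infty$. The same decision rules then have a BER at the lower left corner that differs by $o(1)$, uniformly over detectors. Hence the BER of the detector is at least $(1-\sqrt{33\zeta})/2-o(1)$. Taking $\zeta$ small and then $k$ large completes the proof.
\end{proof}

The networks in Theorem \ref{thm:converse} have a designed gain profile and a finely tuned SNR. For $\alpha>2$, Theorem \ref{thm:margin} shows that every such example must be fragile, since erasing a small fraction of the antennas removes the advantage of centralization.

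\begin{remark}
Theorem \ref{thm:margin} itself fails for $\alpha\le2$. Give each cell one user and two antennas. The first antenna hears every user with variance $\gamma/n\le\gamma(1+d)^{-2}$. The second hears only its own user, with variance $1/G$. For $\eta=1/2$, at least $n/4$ antennas of the first kind survive with probability tending to one. A union bound then shows that maximum likelihood detection makes more than $\varepsilon n$ errors with probability at most $2^n(1+\gamma\varepsilon)^{-n/8}$, which tends to zero for large $\gamma$. In contrast, the signals within radius $\kappa$ carry at most $(2\kappa+1)^2\gamma/n+1/G$ nats about $X_u$, even given the other symbols. For large $G$ and $n$, the local BER is close to $1/2$.
\end{remark}

\section{Algorithm} \label{sec:algorithm}

In this section, we turn the results of Section \ref{sec:positive} into a linear-time method. The detector that defines $P_L$ reads only local signals, but it still sums over the symbols of all users. Algorithm \ref{alg} truncates once more, by ignoring users farther than $L'$ from the box.

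\begin{algorithm}[t]
\caption{Decentralized Multiuser Detection}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} box side $L$, truncation distance $L'$
\FOR{each box $A$ of side $L$, in parallel}
\STATE let $A^+$ be the set of users within distance $L'$ of $A$
\STATE collect $Y_v$ and $H_{vu}$ for $v\in A$, $u\in A^+$
\STATE for each $x\in\{-1,1\}^{A^+}$, compute
\[
\pi(x)=\prod_{v\in A}\varphi\Big(Y_v-\sum_{u\in A^+}H_{vu}x_u\Big)
\]
\STATE for each user $u\in A$, output the sign of $\sum_xx_u\pi(x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:alg}
Let Assumptions \ref{as:density}--\ref{as:cover} hold with $\alpha>2$. Algorithm \ref{alg} uses $n\,2^{O(D(L+L')^2)}$ arithmetic operations and evaluations of $\varphi$. Its BER is at most $P_L+CL(L')^{1-\alpha/2}$, where $C$ depends only on $\alpha,D,G$.
\end{theorem}
\begin{proof}
The operation count follows from $|A^+|\le D(L+2L')^2$. Consider the law of $(X,O_A)$ in which the users outside $A^+$ are silent. By Assumption \ref{as:atten}, the true law has relative entropy at most $CL^2(L')^{2-\alpha}$ with respect to it. By Pinsker's inequality, the error probability of any rule based on $O_A$ differs by at most $CL(L')^{1-\alpha/2}$ between the two laws. The algorithm is optimal under the truncated law, so its excess error under the true law is at most twice this amount.
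\end{proof}

For $\alpha>3$, Algorithm \ref{alg} thus achieves BER at most $P^\star+\varepsilon$ in time linear in $n$. For $\alpha>2$, it achieves $P^\star_\eta+\varepsilon$ with $L$ and $L'$ polynomial in $1/(\varepsilon\eta)$.

\begin{remark}
These guarantees concern scaling with the network size. The cost per box is exponential in its area, and the radius supplied by the proof of Theorem \ref{thm:main} is far too large for practical use.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

We have shown that the path loss exponent decides whether optimal multiuser detection in planar fading networks can be decentralized. Above three, local detection approaches the minimum BER uniformly over networks. Below three it need not, although an arbitrarily small antenna margin suffices whenever the exponent exceeds two. Open questions include the case $\alpha=3$, the best radius in Theorem \ref{thm:main}, and extensions to unknown gains and larger constellations.

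\end{document}
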